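# STORAGE CAPACITY OF THE LINEAR ASSOCIATOR UNDER THE BEST BINARY OUTPUT CODE: A HALF-LOGARITHM LAW FOR RANDOM INPUTS AND LARGE FAN-IN

Claude

*Autonomous unpublished manuscript*

This paper determines how much information a linear associator with many more inputs than outputs can return through a best-match detector. The inputs are random and the $N$ weights are arbitrary real numbers. The output-prototypes form an arbitrary binary code of length $n$, fixed before the data are drawn. For large $n$, the capacity under the best code is $\frac12\log_2 n+O(\log\log n)$ bits per weight. The classical figure for $n$ separate threshold units is two.

More precisely, the best code with $K$ words stores $\frac12\log_2(n/\log_2K)+O(\log\log n)$ bits per weight whenever $\log_2K\ge(\log_2n)^3$. An explicit code attains this value. The matching bound holds for every binary code and every storage rule. It requires input dimension at least $n\log_2(nK)$ for Gaussian inputs and at least $(nK)^{40}$ for $\pm1$ inputs.

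The result is compared with Mumme's figure of $(N/2)\log_2N$ bits. For $\pm1$ inputs that figure is attained, to leading order, by suitable matrices that fan out. It is an overestimate when the fan-in is very large.

# Chapter 1
# Introduction

A threshold unit with random inputs stores two bits per weight [6, 9], and so does a layer of such units. In a linear associator [11] the outputs may instead be read jointly, by selecting the prototype that best matches the output vector. Barnfield et al. [2] recently found the sharp threshold for a square matrix whose input- and output-prototypes are all Gaussian (it was also conjectured in [10]). Their threshold amounts to $1/(2\ln2)$ bits per weight, again a constant.

Mumme [14] arrived at a different scale. From the entropy of an outer-product matrix with $\pm1$ prototypes he obtained the figure $(N/2)\log_2N$ bits for $N$ weights. He proved only that this entropy bounds retrieval from above. He left open how much of it a best-match detector can use, whether deliberately chosen prototypes improve on random ones, and what other storage rules can achieve.

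We treat these questions together by optimizing over both the output-prototypes and the storage rule. There are three objectives:

1. **Construction:** exhibit binary output-prototypes for which the information per weight grows without bound.
2. **Optimality:** show that, at large fan-in, no binary prototypes do appreciably better under any rule.
3. **Comparison:** relate the resulting capacity to the matrix entropy.

## 1.1. The Associator and its Capacity

The associator has $d$ inputs, $n$ outputs and $N=nd$ weights. A **code** is a set $\mathcal C\subseteq\{-1,1\}^n$ of $K\ge2$ output-prototypes, fixed in advance.

The data are $M$ independent **items** $(F_m,G_m)$. The input $F_m\in\mathbf R^d$ is either standard **Gaussian** or **balanced-Bernoulli**, meaning uniform on $\{-1,1\}^d$. The target $G_m$ is uniform on $\mathcal C$ and independent of $F_m$. The data are **storable** if some real $n\times d$ matrix $W$ satisfies

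$$G_m\cdot WF_m>g\cdot WF_m\qquad\text{for all } m \text{ and all } g\in\mathcal C,\ g\ne G_m. \tag{1.1}$$

Each access then returns $\log_2K$ bits. Logarithms are to base 2 from here on. Put

$$k=\log K,\qquad L=\log n,\qquad B=\frac{Mk}{N},\qquad \beta=\frac12\log\frac nk. \tag{1.2}$$

Thus $B$ is the number of **bits per weight**.

**Theorem 1:** The following hold for all sufficiently large $n$.

**(a)** Let $L^3\le k\le n$ and $d\ge L^4$. There is an explicit code with $K$ words such that, for either kind of input, the data are storable with probability at least $1-1/d$ whenever
$$B\le\beta-2\log L.$$

**(b)** Let the inputs be Gaussian with $d\ge n\log(nK)$, or balanced-Bernoulli with $d\ge(nK)^{40}$. For every code with $K$ words, the data are storable with probability at most $1/d$ whenever
$$B\ge\beta+4\log L.$$

Taking $K=\lceil2^{L^3}\rceil$ in (a), and using $1\le k\le n$ in (b), gives the optimum over codes of all sizes.

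**Corollary:** Let $n$ be large. Let $d\ge2n^2$ for Gaussian inputs, or $d\ge(n2^n)^{40}$ for balanced-Bernoulli inputs. Some code stores the data with probability at least $1-1/d$ whenever $B\le\frac12\log n-4\log\log n$. No code stores them with probability greater than $1/d$ when $B\ge\frac12\log n+4\log\log n$.

## 1.2. Overview of the Difficulty

Two general upper bounds were available. Counting sign patterns gives $B=O(\log K)$, which can be of order $n$ (Lemma 2). Chow's argument [5] gives a bound for $\pm1$ inputs, but that bound grows with $d$ (Chapter 5). I know of no earlier bound that is logarithmic in $n$ alone and applies to all binary codes.

For real-valued prototypes there is no such bound. With $K$ points on a circle, two outputs store any targets for $d$ linearly independent inputs, however large $K$ is.

A binary code can imitate this. The vectors $(x_ix_j)_{i\le j}$, for $x\in\{0,1\}^h$, map linearly onto the $2^h$ points $(a,a^2)$ with $0\le a<2^h$. A single combination of the outputs can therefore carry about $\sqrt{2n}$ bits per item. An upper bound must allow for weights of this kind, which have very high precision and very small margins.

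## 1.3. Methods and Sources

The construction uses the disjoint recovery sets familiar from codes for private information retrieval [8]. Its gain of half a logarithm parallels the gain in coin-weighing [13].

The upper bound is a volume argument in weight space, in the tradition of Gardner [9]. Translating the best-match regions apart is an idea associated with the Wills functional [19]. Applying Pisier's estimate to a Voronoi cell is an idea of Regev and Stephens-Davidowitz [16]. The new step is Lemma 5. For any generic weight matrix, however ill-conditioned, it finds a metric in which both ideas can be used at once.

# Chapter 2
# Definitions, Notation and Quoted Results

## 2.1. Conventions

Replacing each prototype $g$ by $(g+\mathbf 1)/2$ does not affect (1.1). We therefore take $\mathcal C\subseteq\{0,1\}^n$ in all proofs.

The letters $c,C$, with or without subscripts, denote positive absolute constants, and $n$ is always large. The symbol $\gamma$ denotes a standard Gaussian vector in $\mathbf R^n$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, $\|\cdot\|_F$ for Frobenius norm and $\preceq$ for the semidefinite order.

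## 2.2. Results Required

Besides Chernoff bounds and Kakutani's fixed-point theorem, we use the following.

**R1. Sign patterns** [6, 17]. For $m$ linear forms in $D$ real variables, at most $\sum_{i\le D}\binom mi$ subsets occur as the set of forms that are positive. This number is at most $(m+1)^D$, and at most $(em/D)^D$ when $m\ge D$.

**R2. Separation of small sets** ([1, Theorem 5.2] with [4, Lemma 2.2]). Let $M\le nd$, with either kind of input. With probability at least $1-2e^{-cd}$, every set $S$ of at most $c_1d/L$ indices admits a vector $a$ such that $a\cdot F_m=1$ for $m\in S$ and $|a\cdot F_m|<1$ for $m\notin S$.

**R3. Gaussian position** [15, Chapters 1–3]. If the unit ball of a norm $\|\cdot\|_0$ on $\mathbf R^n$ has volume 1, there is a positive definite $T$ with
$$E\|T\gamma\|_0\le1,\qquad \det T\ge(c_2/L)^n.$$
Indeed, the theorem of Figiel, Tomczak-Jaegermann and Pisier gives $T$ with $E\|T\gamma\|_0=1$ and $E\|T^{-1}\gamma\|_0^*\le CnL$, where the star denotes the dual norm. By Urysohn's inequality the latter expectation is at least $cn(\det T)^{-1/n}$.

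**R4. Gaussian matrices** [18]. If $\Xi$ is an $n\times m$ standard Gaussian matrix with $m\ge n$, then $E\|\Xi\|\le2\sqrt m$ and $E\|\Xi\Xi^T-mI\|\le C\sqrt{nm}$.

**R5. Concentration of signed sums** [7]. Suppose a sum of independent random signs with real coefficients has at least $m$ coefficients of magnitude at least $u$. It then falls in any given interval of radius $a$ with probability at most $C(1+a/u)/\sqrt m$.

**R6. Normal approximation** [3]. Let independent centered vectors $X_j\in\mathbf R^n$ have a sum with invertible covariance $Q$. On every convex set, the law of the sum differs from the centered Gaussian law of covariance $Q$ by at most $Cn^{1/4}\sum_jE|Q^{-1/2}X_j|^3$.

## 2.3. A First Bound on the Number of Items

**Lemma 2:** If $M\ge8N$, then for any inputs and any code the data are storable with probability at most $2^{-N}$.

**Proof:** The list of targets stored by $W$ is determined by the signs of at most $MK^2$ linear forms in $W$. Put $x=M/N$. By R1 the probability is at most $(exK^{2-x})^N$. For $x\ge8$ and $K\ge2$ we have $exK^{2-x}\le1/2$. ∎

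# Chapter 3
# A Code that Attains the Capacity

## 3.1. Writing Integers with Shared Bits

The first lemma uses slightly more than $q^2$ binary coordinates to represent $q^2$ integer coordinates, provided that only one of the integers is nonzero.

**Lemma 3:** Let $q$ be a prime power and $s\le q$. There are linear forms $\phi_P$ on $\mathbf R^{q^2+sq}$ and 0/1-vectors $x(P,a)$, indexed by $P\in\mathbf F_q^2$ and $0\le a\le s$, such that
$$\phi_P(x(P,a))=a,\qquad \phi_{P'}(x(P,a))=0\quad(P'\ne P).$$

**Proof:** Choose $s$ parallel classes of lines in $\mathbf F_q^2$. Assign a coordinate to each point and to each of these $sq$ lines. Put
$$\phi_P(x)=\sum_{\ell\ni P}x_\ell-x_P.$$
Let $x(P,a)$ mark the first $a$ chosen lines through $P$, together with all their points other than $P$. Then $\phi_P(x(P,a))=a$. A point $P'\ne P$ lies on at most one marked line, and it is marked exactly when it does. Hence $\phi_{P'}(x(P,a))=0$. ∎

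## 3.2. Design of the Code

Part (a) of Theorem 1 is vacuous unless $\beta>2\log L$, so assume $n/k>L^4$. Let $q$ be the largest power of 2 with $q^2\le n/(kL)$. Put $s=\lfloor q/L\rfloor$ and $b=\log s$. Then

$$2\le b\le L,\qquad b=\beta-\tfrac32\log L-O(1). \tag{3.1}$$

Set
$$p=\lceil k/b+L\rceil+3,\qquad r=\lceil2L/c_1\rceil,\qquad w=p(q^2+sq)+rq^2.$$
Since $k/b\ge L^2$, we have $w/q^2=(1+O(1/L))k/b\le k$. In particular $w\le n/L$.

Divide the outputs into $\lfloor n/w\rfloor$ **banks** of $w$ coordinates, and set any remaining coordinates to zero. A bank consists of $p$ copies of the coordinates of Lemma 3, together with $r$ indicator coordinates for each point $P$.

A **block** is a pair consisting of a bank and a point. Each block has $r$ **classes**, one for each of its indicator coordinates. The number $J$ of blocks satisfies

$$J=q^2\lfloor n/w\rfloor\ge(1-O(1/L))\,\frac{nb}{k},\qquad rJ\le n. \tag{3.2}$$

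The squared length of a vector in $\{0,\dots,s\}^p$ takes at most $2ps^2$ values. Hence some set $\Omega$ of these vectors, all of one length, has at least $s^{p-2}/(2p)\ge K$ members.

Distribute $K$ labels among the $rJ$ classes as evenly as possible. Within each class, give the labels distinct **values** $v\in\Omega$. The codeword of a label has a 1 at the indicator of its class. It has $x(P,v_1),\dots,x(P,v_p)$ in the $p$ copies of its bank, where $P$ is the point of its block. It is zero elsewhere.

We thus have two families of linear maps on $\mathbf R^n$:

- For each class $i$, the form $\chi_i$ equals 1 on codewords of that class and 0 on all others.
- For each block $j$, Lemma 3 gives a map $\Phi_j:\mathbf R^n\to\mathbf R^p$. It returns the value of any codeword in that block and returns 0 on all others.

## 3.3. Proof of Theorem 1(a)

By (3.1) and (3.2), the hypothesis $B\le\beta-2\log L$ implies $M\le(1-4/L)Jd$.

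Since $K\ge nL$, each class has probability at most $(1+1/L)/(rJ)$. The expected number of items is therefore at most $(1-3/L)d$ in a block and at most $d/r$ in a class. By Chernoff's bound, except with probability $2ne^{-d/L^2}$, every block receives at most $(1-1/L)d$ items and every class at most $2d/r\le c_1d/L$.

Next we check that the inputs within each block are linearly independent. For Gaussian inputs this holds almost surely. For balanced-Bernoulli inputs, a subspace of dimension $i$ contains at most $2^i$ sign vectors, so the probability of failure in a given block is at most $2^{1-d/L}$.

These events and the event of R2 hold together with probability at least $1-3ne^{-d/L^2}-2e^{-cd}$. Since $d\ge L^4$, this is at least $1-1/d$.

When they hold, choose for each block $j$ a $p\times d$ matrix $U_j$ that maps the input of each of its items to the value of that item's target. For each class $i$, let $a_i$ be the vector supplied by R2 for the items of that class. Define $W$ by the bilinear form

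$$g\cdot Wf=\Lambda\sum_i\chi_i(g)\,(a_i\cdot f)+\sum_j\Phi_j(g)\cdot U_jf. \tag{3.3}$$

Present $F_m$, and let $v^*$ be the value of $G_m$. For sufficiently large $\Lambda$, every word in the class of $G_m$ scores higher than every word outside it. Within that class, the word with value $v$ scores $\Lambda+v\cdot v^*$. All values have the same length, so the unique maximum is at $v=v^*$. This is (1.1). ∎

# Chapter 4
# A Bound for All Codes and All Storage Rules

We shall define what it means for a matrix $Y$ to *explain* the data. Storable data turn out to be explained by a set of matrices of substantial volume, whereas any one matrix is very unlikely to explain random data. Comparing these two facts gives the bound.

## 4.1. Restrictions on the Parameters

Assume the conditions on $d$ in Theorem 1(b), and put $\alpha=M/d=Bn/k$. The hypothesis on $B$ gives $\alpha\ge1$. By Lemma 2 we may assume $M\le8N$. Set

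$$t=(\alpha L)^{-1/2},\qquad \tau=\frac{t}{20L},\qquad 
\eta=\begin{cases}\infty&\text{for Gaussian inputs,}\\ d^{-1/2}&\text{for balanced-Bernoulli inputs.}\end{cases} \tag{4.1}$$

We read $n/\infty$ as 0. For a matrix $V$ with columns $v_j$, define the **truncated covariance**

$$S_\eta(V)=\sum_{j:\,v_j\neq0}\min\{1,\eta/|v_j|^2\}\,v_jv_j^T. \tag{4.2}$$

Call $V$ **admissible** if $\frac14I\preceq S_{4\eta}(V)\preceq8I$. For Gaussian inputs there is no truncation, and $S_\eta(V)=VV^T$.

## 4.2. Enlarging the Best-Match Regions

For a positive definite $A$, let
$$\mathcal V_A=\{v:\ 2x^TAv\le x^TAx\ \text{ for all }x\in\mathbf Z^n\}.$$
This is the Voronoi cell of $\mathbf Z^n$ in the metric $A$. Its integer translates tile space, so it has volume 1 for every $A$. It is the unit ball of the norm

$$\|v\|_A=\sup_{x\in\mathbf Z^n\setminus\{0\}}\frac{2x^TAv}{x^TAx}. \tag{4.3}$$

As $A$ ranges over a compact set of positive definite matrices, the quotients in (4.3) are Lipschitz in $A$, uniformly for $|v|\le1$ and $|x|\ge1$. Hence $E\|T\gamma\|_A$ is continuous in $(A,T)$.

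For $g\in\mathcal C$, define the **enlarged region**

$$R_g(A)=\{z:\ 2(g-g')^TAz+t\,(g-g')^TA(g-g')>0\ \text{ for all }g'\in\mathcal C,\ g'\ne g\}. \tag{4.4}$$

These regions tolerate a perturbation by $t\mathcal V_A$, yet on average they overlap little.

**Lemma 4:**

1. If $g$ is the unique best match to $Az$ and $\|u\|_A\le t$, then $z+u\in R_g(A)$.
2. If $V$ is a fixed admissible matrix and $(F,G)$ is a random item, then for every $A$,
$$P\big(VF\in R_G(A)\big)\le p_0:=2K^{-1+1/L}e^{2n/\alpha}.$$

**Proof:** Put $x=g-g'$. In the first statement, $x^TAz>0$ and $2x^TAu\ge-t\,x^TAx$. These give (4.4).

For the second statement, observe that $D_g=R_g(A)+tg$ consists of the points strictly nearer to $tg$ than to any other $tg'$ in the metric $A$. The sets $D_g$ are therefore disjoint.

Let $\zeta$ be any random vector independent of $\gamma$. Translating $\gamma$ by $2tg$ gives
$$P\big(\zeta+\gamma/2\in R_g(A)\big)=E\Big[\mathbf 1_{D_g}(\zeta+\gamma/2)\,e^{2t\,g\cdot\gamma-2t^2|g|^2}\Big].$$
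Sum over $g$, and use disjointness, Jensen's inequality and $|g|^2\le n$:

$$\sum_gP\big(\zeta+\gamma/2\in R_g(A)\big)\le E\max_ge^{2t\,g\cdot\gamma}\le\Big(\sum_gEe^{2tL\,g\cdot\gamma}\Big)^{1/L}\le K^{1/L}e^{2n/\alpha}. \tag{4.5}$$

For Gaussian inputs, $VF$ has exactly the law of some $\zeta+\gamma/2$, because $VV^T\succeq I/4$.

For balanced-Bernoulli inputs, apply Lemma 9 of Appendix A with $\theta=4\eta$. Replacing $VF$ by $\zeta+\gamma/2$ changes the sum over $g$ by at most $CK^2n^{5/4}d^{-1/16}$. This is less than 1, since $d\ge(nK)^{40}$.

In both cases $\sum_gP(VF\in R_g(A))\le2K^{1/L}e^{2n/\alpha}$. Divide by $K$. ∎

## 4.3. Choice of the Metric

Given weights $W$, we want to write $W=AV$ and add Gaussian noise to $V$. The noise must fit inside $t\mathcal V_A$, and the perturbed matrix must be admissible.

The obvious choice $A=(WW^T)^{1/2}$ can fail, because $\mathcal V_A$ may then be extremely elongated. Noise that fills it would overwhelm $V$. We instead choose $A$ so that signal and noise together have unit covariance.

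**Lemma 5:** Suppose every $n$ columns of $W$ are linearly independent. Then there are positive definite matrices $A$ and $T$ with

$$S_\eta(A^{-1}W)+\tau^2T^2=I,\qquad E\|T\gamma\|_A\le1,\qquad \det T\ge(c_2/L)^n. \tag{4.6}$$

**Proof:** Let $\mathcal T(A)$ be the set of positive definite $T$ satisfying the last two conditions. It is convex, it is nonempty by R3, and it has closed graph as a function of $A$.

Taking $x=\pm e_i$ in (4.3) gives $|e_i^TAv|\le\frac12A_{ii}\|v\|_A$. Put $v=T\gamma$ and take expectations. For $T\in\mathcal T(A)$ this gives $\sqrt{2/\pi}\,|TAe_i|\le A_{ii}/2$, and therefore

$$\operatorname{tr}(AT^2A)\le\tfrac12\operatorname{tr}(A^2). \tag{4.7}$$

Fix $0<\epsilon\le1$, and consider the compact convex set
$$\mathcal X=\{X\succeq\epsilon I:\ \operatorname{tr}X\le2\|W\|_F^2+2n\}.$$
For $X\in\mathcal X$ write $A=X^{1/2}$. By (4.7), all the sets $\mathcal T(A)$ lie in one compact convex set $\mathcal T_0$ of symmetric matrices. Define the continuous map
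$$\Psi(X,T)=A\,S_\eta(A^{-1}W)\,A+\tau^2AT^2A+\epsilon I.$$
Its first term lies between 0 and $WW^T$. Hence (4.7) shows that $\Psi(X,T)\in\mathcal X$ whenever $T\in\mathcal T(A)$.

Let $\Pi$ be the nearest-point projection onto $\mathcal X$. By Kakutani's theorem, the correspondence
$$(X,T)\longmapsto\{\Pi\Psi(X,T)\}\times\mathcal T(X^{1/2})$$
has a fixed point in $\mathcal X\times\mathcal T_0$. At that point $T\in\mathcal T(A)$, so the projection has no effect and $\Psi(X,T)=A^2$. That is,

$$S_\eta(A^{-1}W)+\tau^2T^2+\epsilon A^{-2}=I. \tag{4.8}$$

It remains to let $\epsilon\to0$. The matrices $A$ and $T$ stay bounded. Taking the trace in (4.8) gives
$$\sum_j\min\{|A^{-1}w_j|^2,\eta\}\le n,$$
where the $w_j$ are the columns of $W$. Since $d\ge n+n/\eta$, at least $n$ columns satisfy $|A^{-1}w_j|^2\le n$. They form one of finitely many bases, so $A^{-1}$ also stays bounded. Any limit point satisfies (4.6). ∎

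## 4.4. Matrices that Explain the Data

Say that an $n\times d$ matrix $Y$ **explains** the data if there exist

- a set $\mathcal J$ of at most $n/\eta$ column indices,
- an admissible matrix $\tilde V$ that agrees with $Y$ outside $\mathcal J$, and
- a positive definite matrix $A$,

such that $\tilde VF_m\in R_{G_m}(A)$ for at least $(1-1/L)M$ items. This condition is semialgebraic, hence measurable. For Gaussian inputs, $\mathcal J$ is empty and $\tilde V=Y$.

Let $\mathcal B$ be the ball $\|Y\|_F\le3\sqrt n$.

**Lemma 6:** Suppose the data are storable and $|F_m|\le2\sqrt d$ for all $m$. Then the matrices that explain the data occupy at least a fraction
$$\big(c\,\alpha^{-1/2}L^{-5/2}\big)^N$$
of the volume of $\mathcal B$.

**Proof:** The inequalities (1.1) are strict, so we may choose a solution $W$ satisfying the hypothesis of Lemma 5. Take $A$ and $T$ from that lemma. Put $V=A^{-1}W$ and $\mathcal J=\{j:|v_j|^2>\eta\}$. A superscript 0 will mean that the columns in $\mathcal J$ are replaced by zero. By (4.6),
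$$|\mathcal J|\le n/\eta,\qquad \|V^0\|\le1,\qquad \|\tau T\|\le1.$$

Let $\Xi$ be an $n\times d$ standard Gaussian matrix, and set
$$Z=\tau T\,\Xi/\sqrt d,\qquad Y=V^0+Z,\qquad \tilde V=V+Z^0.$$
Then $\tilde V$ agrees with $Y$ outside $\mathcal J$. We verify three properties.

*Most items lie in their enlarged regions.* The vector $Z^0F_m$ is distributed as $T\gamma$ multiplied by a scalar of size at most $2\tau$. Therefore
$$P(\|Z^0F_m\|_A>t)\le2\tau/t=1/(10L).$$
By Markov's inequality, with probability at least $9/10$ this happens for at most $M/L$ items. Since $AVF_m=WF_m$, Lemma 4 gives $\tilde VF_m\in R_{G_m}(A)$ for all the other items.

*The matrix $\tilde V$ is admissible.* Put
$$Q=\tilde V^0(\tilde V^0)^T+\eta\sum_{j\in\mathcal J}v_jv_j^T/|v_j|^2,$$
where the last term is absent for Gaussian inputs. By (4.6),
$$Q-I=Z(V^0)^T+V^0Z^T+\tau T\big(\Xi^0(\Xi^0)^T/d-I\big)\tau T.$$
The matrix $\Xi(V^0)^T$ is distributed as an $n\times n$ standard Gaussian matrix times a contraction. So R4 gives
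$$E\|Q-I\|\le C\sqrt{n/d}+|\mathcal J|/d=o(1).$$
With probability $1-o(1)$ every column of $Z$ has length at most $\sqrt\eta$. (In the Bernoulli case it suffices that every column of $\Xi$ have squared length at most $\sqrt d$.) On that event $Q\preceq S_{4\eta}(\tilde V)\preceq4Q$. Hence $\tilde V$ is admissible with probability $1-o(1)$.

*The matrix $Y$ lies in $\mathcal B$.* With probability $1-o(1)$ we have $\|Y\|_F\le\sqrt n+\|\Xi\|_F/\sqrt d\le3\sqrt n$.

Thus, with probability at least $1/2$, the matrix $Y$ lies in $\mathcal B$ and explains the data. The density of $Y$ is at most $(d/2\pi)^{N/2}(c_2\tau/L)^{-N}$. The volume of $\mathcal B$ is at most $(18\pi e/d)^{N/2}$. The fraction in question is therefore at least
$$\tfrac12\big(c_2\tau/(3\sqrt e\,L)\big)^N.$$
Substituting (4.1) completes the proof. ∎

**Lemma 7:** A fixed matrix $Y$ explains the data with probability at most $C^NK^{-(1-2/L)M}$.

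**Proof:** Put $M'=\lceil(1-1/L)M\rceil$. Fix $\mathcal J$, and fix a set of $M'$ items. The number of such choices is at most $(d+1)^{n/\eta}2^M\le C^N$.

As $A$ and the admissible $\tilde V$ vary, we obtain a family of sets
$$\{(f,g):\ \tilde Vf\in R_g(A)\}.$$
By Lemma 4, each has probability at most $p_0$. We must bound the probability that one of them contains all $M'$ chosen items.

By (4.4), membership of a given $(f,g)$ is decided by the signs of fewer than $K$ linear forms. The variables of these forms are the entries of $A$ and of the columns of $A\tilde V$ in $\mathcal J$. There are at most $D=n^2+n^2/\eta$ of them. By R1, the family cuts out at most $(mK+1)^D$ subsets of any $m$ items.

We use a second sample, as in [12]. Suppose first that $p_0\le1$. Draw $\lceil M'/p_0\rceil$ further independent items, making $m\le2MK$ in all.

If some set of the family contains all $M'$ original items, then by Markov's inequality it contains at most $4M'$ new items with conditional probability at least $1/2$. In that case the family cuts out of the combined sample a subset of size at most $5M'$ that contains all the originals.

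Given the combined sample in random order, the originals form a uniformly random $M'$-subset. They lie in a specified subset of size at most $5M'$ with probability at most $(5M'/m)^{M'}\le(5p_0)^{M'}$. The probability to be bounded is therefore at most

$$2\,(2MK^2+1)^D\,(5p_0)^{M'}. \tag{4.9}$$

This bound holds trivially when $p_0>1$ as well.

Since $M\le8N$ and $Mn/\alpha=N$,
$$(5p_0)^{M'}\le10^Me^{2N}K^{-(1-2/L)M}\le C^NK^{-(1-2/L)M}.$$

Finally, $D\log(17NK^2)\le CN$. For Gaussian inputs this follows from $D=n^2$ and $d\ge n\log(nK)$. For balanced-Bernoulli inputs it follows from $D\le2n^2\sqrt d$ and $d\ge(nK)^{40}$. ∎

## 4.5. Proof of Theorem 1(b)

Let $P_1$ be the probability that the data are storable and that $|F_m|\le2\sqrt d$ for all $m$. Choose $Y$ uniformly from $\mathcal B$, independently of the data. Lemma 6 bounds from below the probability that $Y$ explains the data, and Lemma 7 bounds it from above. Together they give
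$$P_1\le\big(C\sqrt\alpha\,L^{5/2}\big)^NK^{-(1-2/L)M}.$$
Since $\alpha=Bn/k$, this reads

$$\frac1N\log P_1\le\beta+\tfrac52\log L+O(1)-\Big[(1-2/L)B-\tfrac12\log B\Big]. \tag{4.10}$$

Put $B_0=\beta+4\log L$, which is at most $L$. The bracket is increasing for $B\ge B_0$, and at $B_0$ it is at least $B_0-2-\frac12\log L$. The right side of (4.10) is thus at most $-\log L+O(1)$. Hence $P_1\le2^{-N}$.

The condition on the input lengths fails with probability at most $Me^{-d/2}\le8d^2e^{-d/2}$. The sum of the two probabilities is less than $1/d$. ∎

# Chapter 5
# Relation to the Matrix Entropy

Mumme's entropy bound was derived for outer-product storage. Chow's argument [5] shows that it applies to every storage rule under best-match retrieval. We include the proof for comparison.

**Proposition 8:** Fix any inputs in $\{-1,1\}^d$ and any code. If the data are storable with probability $P$, then
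$$P\cdot M\log K\le\frac N2\log\frac{\pi e(M+1)}2.$$

**Proof:** Consider the outer-product matrix $O=\sum_mG_mF_m^T$. Suppose $W$ stores a list of targets. By (1.1), that list is the unique maximizer of $\operatorname{tr}(W^TO)$, so no other list has the same outer-product matrix. Each storable list therefore contributes $K^{-M}\log K^M$ to the entropy of $O$. This gives $H(O)\ge P\cdot M\log K$.

Each entry of $O$ is an integer with variance at most $M/4$. Add independent uniform noise on a unit interval and compare with a Gaussian. The entropy of the entry is then seen to be at most $\frac12\log\big(2\pi e(M/4+1/12)\big)$. Sum over the $N$ entries. ∎

Combined with Lemma 2, this shows that reliable storage with $\pm1$ inputs is limited to $(\frac12+o(1))N\log N$ bits, whatever the shape of the matrix. When $L^4\le d\le n^{o(1)}$, Theorem 1(a) attains this amount. Mumme's figure is therefore the true capacity of such fan-out matrices, to leading order.

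For the fan-in matrices of the Corollary, the true capacity is $(\frac12+o(1))N\log n$. Adding inputs adds weights, but the information per weight stays within $4\log\log n$ of $\frac12\log n$.

# Chapter 6
# Summary

## 6.1. Contributions

For random inputs and large fan-in, we have found the capacity of the linear associator over all binary output codes and all storage rules, to within $O(\log\log n)$ bits per weight. A single layer with best-match retrieval can return an unbounded number of bits per weight. The leading term, $\frac12\log n$, depends only on the number of outputs.

For $\log K\ge(\log n)^3$, Theorem 1 also gives the tradeoff with the size of the code. The leading term falls to zero as the code grows to fill the cube, where best-match retrieval becomes ordinary thresholding.

## 6.2. Limitations and Future Directions

The sharp upper bound is not proved for square matrices. For $d=n$ with balanced-Bernoulli inputs, Theorem 1(a) and Proposition 8 place the capacity between $(\frac12-o(1))\log n$ and $(1+o(1))\log n$ bits per weight. One obstacle is the cost of allowing all metrics $A$ in Lemma 7.

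For codes with $\log K<(\log n)^3$, only the upper bound is given. The inputs are presented without noise, and no limit is placed on the precision of the weights. It also remains open whether Theorem 1(b) holds for arbitrary real inputs, as Cover's bound does for a single unit.

# Appendix A
# Gaussian Smoothing for Balanced-Bernoulli Inputs

A signed sum with some large coefficients need not be close to Gaussian. When it is tested only against a limited number of half-spaces, however, it behaves as though it had a Gaussian component.

**Lemma 9:** Let $0<\theta\le20^{-4}$, and suppose $\frac14I\preceq S_\theta(V)\preceq8I$. Let $F$ be balanced-Bernoulli. There is a random vector $\zeta$, independent of $\gamma$, such that
$$\big|P(VF\in R)-P(\zeta+\gamma/2\in R)\big|\le CKn^{5/4}\theta^{1/8}$$
for every intersection $R$ of at most $K$ open half-spaces.

**Proof:** Put $\rho=\theta^{1/8}$. Call a column **small** if $|v_j|\le\rho$ and **large** otherwise, and split $VF=z_s+z_l$ accordingly. Write $\hat v_j=v_j/|v_j|$, and set
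$$Q_s=\sum_{\rm small}v_jv_j^T,\qquad Q_l=\theta\sum_{\rm large}\hat v_j\hat v_j^T,\qquad Q=Q_s+Q_l.$$
Then $Q\succeq I/4$ and $Q_l\preceq8I$. In particular, there are at most $8n/\theta$ large columns. Let $\xi$ be an independent centered Gaussian vector with covariance $Q_l$.

We first show that adding $\xi$ rarely moves $VF$ across a given hyperplane $\nu\cdot z=h$, where $|\nu|=1$. A crossing requires

$$|\nu\cdot VF-h|\le|\nu\cdot\xi|. \tag{A.1}$$

Put $\sigma^2=\nu^TQ_l\nu$, so that $E|\nu\cdot\xi|\le\sigma$. There are two cases.

*Case $\sigma\le\rho$.* The sum $\nu\cdot z_s$ has variance at least $1/4-\rho^2\ge1/5$, and its coefficients are at most $\rho$ in magnitude. By R6 in dimension one, it falls in any interval of radius $a$ with probability at most $C(a+\rho)$. Conditioning on $z_l$ and $\xi$ shows that (A.1) has probability at most $C\rho$.

*Case $\sigma>\rho$.* The large columns with $|\nu\cdot\hat v_j|<\sigma/(4\sqrt n)$ contribute at most $\sigma^2/2$ to $\sigma^2$. Each remaining large column contributes at most $\theta$. So at least $\sigma^2/(2\theta)$ columns have $|\nu\cdot v_j|\ge\rho\sigma/(4\sqrt n)$. Condition on $\xi$ and apply R5. The probability of (A.1) is at most
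$$C\Big(1+\frac{\sqrt n}{\rho}\Big)\frac{\sqrt\theta}{\sigma}\le C\sqrt n\,\rho^2.$$

Summing over the half-spaces that define $R$ gives

$$|P(VF\in R)-P(VF+\xi\in R)|\le CK\sqrt n\,\rho. \tag{A.2}$$

Next apply R6 to $z_s+\xi$, which has covariance $Q$. The small columns satisfy
$$\sum_{\rm small}|Q^{-1/2}v_j|^3\le2\rho\operatorname{tr}(Q^{-1}Q_s)\le2\rho n.$$
The vector $\xi$ can be split into independent Gaussian pieces whose third moments have an arbitrarily small sum. Hence, on convex sets, the law of $z_s+\xi$ is within $Cn^{5/4}\rho$ of the centered Gaussian law of covariance $Q$.

Since $Q\succeq I/4$, that Gaussian can be written as $\gamma/2+\xi'$, with $\gamma$, $\xi'$ and $z_l$ independent. Take $\zeta=z_l+\xi'$, condition on $z_l$, and combine with (A.2). ∎

# References

1. Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. "A Simple Proof of the Restricted Isometry Property for Random Matrices". *Constructive Approximation 28* (2008), 253–263.

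2. Barnfield, N., Kim, J., Nichani, E., Lee, J. D., and Lu, Y. M. Sharp Capacity Thresholds in Linear Associative Memory: From Top-1 Retrieval to Tail-Average Learning. arXiv:2605.05189, 2026.

3. Bentkus, V. "A Lyapunov-Type Bound in $\mathbf R^d$". *Theory of Probability and its Applications 49* (2005), 311–323.

4. Candès, E. J., and Tao, T. "Decoding by Linear Programming". *IEEE Transactions on Information Theory 51* (2005), 4203–4215.

5. Chow, C. K. On the Characterization of Threshold Functions. Symposium on Switching Circuit Theory and Logical Design, 1961, 34–38.

6. Cover, T. M. "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition". *IEEE Transactions on Electronic Computers EC-14* (1965), 326–334.

7. Erdős, P. "On a Lemma of Littlewood and Offord". *Bulletin of the American Mathematical Society 51* (1945), 898–902.

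8. Fazeli, A., Vardy, A., and Yaakobi, E. Codes for Distributed PIR with Low Storage Overhead. IEEE International Symposium on Information Theory, 2015.

9. Gardner, E. "The Space of Interactions in Neural Network Models". *Journal of Physics A 21* (1988), 257–270.

10. Giorlandino, A., Goldt, S., and Maillard, A. Factual Recall in Linear Associative Memories: Sharp Asymptotics and Mechanistic Insights. arXiv:2605.10795, 2026.

11. Kohonen, T. "Correlation Matrix Memories". *IEEE Transactions on Computers C-21* (1972), 353–359.

12. Komlós, J., Pach, J., and Woeginger, G. "Almost Tight Bounds for ε-Nets". *Discrete and Computational Geometry 7* (1992), 163–173.

13. Lindström, B. "On a Combinatorial Problem in Number Theory". *Canadian Mathematical Bulletin 8* (1965), 477–490.

14. Mumme, D. C. *Storage Capacity of the Linear Associator: Beginnings of a Theory of Computational Memory*. Ph.D. Th., University of Illinois at Urbana-Champaign, 1988. Technical Report AIP-37.

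15. Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

16. Regev, O., and Stephens-Davidowitz, N. "A Reverse Minkowski Theorem". *Annals of Mathematics 199* (2024), 1–49.

17. Sauer, N. "On the Density of Families of Sets". *Journal of Combinatorial Theory A 13* (1972), 145–147.

18. Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

19. Vitale, R. A. "The Wills Functional and Gaussian Processes". *Annals of Probability 24* (1996), 2172–2178.
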